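# The Cost of Restarting Pattern Search from a Small Checkpoint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Manager-worker asynchronous parallel pattern search (APPS) recovers from a crash by restarting from a checkpoint that holds the best point and its function value. We determine what such restarts must cost and how much a larger checkpoint helps. We consider all randomized methods whose steps depend on the objective only through the success or failure of earlier trial points. The checkpoint may carry an additional tag with $s$ possible values, and the uptimes between crashes are independent with an arbitrary common law.

On smooth strongly convex functions, with a fixed dimension and a fixed bound $\kappa>1$ on the condition number, the optimal worst-case expected number of evaluations to reach accuracy $2^{-N}$ is
$$\Theta\!\left(\frac{N^2}{\mathbb E\min\{s2^A,N\}}\right)$$
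for large $N$ and $s\le N$. Here $A$ is the number of evaluations since the last restart, seen from a typical evaluation, with uptimes truncated at $N$. One pattern search method attains this bound without knowing the uptime law. For a fixed law with finite mean, the failure-free cost $O(N)$ is attainable if and only if the tag has at least $\log_2N-O(1)$ bits. APPS restarted with its initial step length can require exponentially many evaluations in $N$.

**Keywords:** pattern search, direct search, fault tolerance, checkpointing, lower bounds, time-memory tradeoff.

## 1. Introduction

The first version of asynchronous parallel pattern search (APPS), due to Hough, Kolda, and Torczon [5], survives failures because the search is spread over many peers. Kolda [6] replaced the peers by a single manager. She argued that little fault tolerance is lost, since the manager can be restarted from a checkpoint containing just the best point and its value. The convergence theory in [6], however, concerns uninterrupted runs.

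A manager restarted from this checkpoint has lost its step lengths. If crashes recur, it must repeatedly rediscover the scale on which progress is possible, and it may crash again before doing so. We ask how well any pattern search can perform under these conditions.

Without failures, direct search reaches accuracy $\varepsilon=2^{-N}$ on a smooth strongly convex function in $O(N)$ evaluations [2, 7]. We find the optimal cost with failures, up to factors depending only on the dimension and the condition number (Theorem 5.10). The result covers every law of independent, identically distributed uptimes, and checkpoints enlarged by a tag with any number $s\le N$ of values. It applies to methods that, like pattern search with simple decrease, choose their steps from the record of successes and failures.

For example, let the manager survive each evaluation with a fixed probability $q\in(0,1)$, and put $\gamma=\log_2(1/q)$. With the checkpoint of [6], the optimal cost is
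$$\Theta(N^{1+\gamma})\ \text{ if } q>\tfrac12,\qquad \Theta(N^2/\log N)\ \text{ if } q=\tfrac12,\qquad \Theta(N^2)\ \text{ if } q<\tfrac12 .$$
APPS restarted with its initial step length can cost $\Omega(2^{\gamma N})$. It can therefore be improved exponentially with the same checkpoint, but no method in the class recovers the cost $O(N)$.

The closest earlier work is that of Dietzfelbinger, Rowe, Wegener, and Woelfel [1]. They study a one-dimensional *blind search*, in which all steps are drawn independently from one distribution, and prove that the best distribution needs $\Theta(N^2)$ trials. The upper bound comes from spreading the steps evenly over the scales, as proposed in [9]. Blind search corresponds to our case of no tag and a crash after every evaluation. Our lower bound must also handle methods that adapt between crashes and carry information across them.

Golovin et al. [3] obtain $O(N^2)$ evaluations by sweeping all scales and $O(N)$ by keeping a counter, but do not prove a tradeoff between time and memory. The memory-query question of [11] concerns how memory must grow with the dimension. Classical checkpointing theory [12] asks when to save a computation whose state can be fully restored.

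Our lower bound uses three familiar ideas: hiding the minimizer in nested regions [8], counting the branches of a comparison-based method [10], and the first-moment bound for increasing subsequences [4].

We proceed as follows. In §2, we describe restarts and examine APPS. An optimal method is given in §3 and illustrated in §4. The lower and upper bounds are proved in §5, and their scope is discussed in §6.

Throughout, the problem is
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
the starting point is $x_0=0$, and the target accuracy is $\varepsilon=2^{-N}$ for an integer $N\ge2$.

## 2. Pattern Search with Restarts

Time is measured in completed function evaluations. The vector $x_k$ is the *best point* after $k$ evaluations, and $f(x_0)$ is given. An evaluation at $y$ is a *success* if $f(y)$ is strictly less than the best value so far, in which case $y$ becomes the best point. Otherwise it is a *failure*. We call this bit the *outcome*.

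> **ASSUMPTION 1.** For some $\mu>0$, the function $f$ is $\mu$-strongly convex and $\nabla f$ is $\kappa\mu$-Lipschitz. The minimizer satisfies $\|x_*\|\le1$.

The cost of a run is
$$T=\min\{k:\|x_k-x_*\|\le\varepsilon\}.$$

### 2.1. Sessions and Checkpoints

Crashes divide a run into *sessions*. The *uptime* of a session is the number of evaluations it completes. The *age* of an evaluation is the number of earlier evaluations in its session.

> **CONDITION 1.** The uptimes $U_1,U_2,\dots$ are independent copies of a random variable $U$ with values in $\{1,2,\dots\}$. They do not depend on $f$.

> **CONDITION 2.** After each evaluation, the manager saves the best point, its value, and a *tag* from a set of size $s$. Nothing else survives a crash. The initial tag is fixed.

The checkpoint of [6] has $s=1$. Within a session, memory is unlimited.

> **CONDITION 3.** Session $i$ has a random seed $\omega_i$. The seeds are independent and identically distributed, and independent of the uptimes and of $f$. If the session began with tag $\xi$ and has seen the outcomes $o=(o_0,\dots,o_{t-1})$, its next evaluation is at
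> $$x+v(\xi,\omega_i,o),$$
> where $x$ is the current best point. The tag saved afterwards is a function of $\xi$, $\omega_i$, $o$, and the new outcome.

A *restartable method* is any choice of these two measurable functions. They may depend on $n$, $\kappa$, $N$, $s$, and the law of $U$. The steps need not lie on a lattice or come from a fixed set of directions. Define
$$T_{\rm opt}=\inf_{\text{methods}}\ \sup_{f}\ \mathbb E\,T,$$
where $f$ ranges over the functions satisfying Assumption 1.

The lower bound allows richer feedback. In a *method with $B$ outcomes*, where $B\ge2$, the outcome may be any $B$-valued measurable function of the run so far, including all evaluated points and their values. For instance, a method that saves the best evaluated point and also consults a sufficient decrease test has $B\le4$.

Put $\tau=\min\{U,N\}$ and $\tau_i=\min\{U_i,N\}$. Define
$$W_B=\mathbb E\sum_{t=0}^{\tau-1}\min\{sB^t,N\},\qquad W=W_2. \tag{2.1}$$
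The *typical age* $A$ has the law
$$\mathbb P(A=t)=\frac{\mathbb P(U>t)}{\mathbb E\tau},\qquad 0\le t<N .$$
Thus $W=\mathbb E\tau\cdot\mathbb E\min\{s2^A,N\}$.

### 2.2. APPS with Restarts

APPS [6, Figure 3.1] keeps one step length for each search direction. An unsuccessful iteration halves the step lengths of those directions whose trial points from the current iterate have returned. A successful iteration resets every step length to the larger of the successful one and $\Delta_{\min}$, which is the initial step length times a nonpositive power of two.

Suppose that APPS uses simple decrease and selects the first best point of each returned batch. Suppose also that the order and grouping of the returns are determined by the seed. The outcomes then determine the position of every trial point relative to the current best point, including trial points generated from older iterates. So APPS is a restartable method with $s=1$.

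The simplest restart rule is to reuse the initial step length. Write
$$\mathcal D=\{d^{(1)},\dots,d^{(2n)}\}=\{\pm e_1,\dots,\pm e_n\}.$$

**PROPOSITION 2.1.** *Let Condition 1 hold. Let APPS use the directions $\mathcal D$, with simple or sufficient decrease, and begin every session with step length $1$. For $f(x)=\frac12\|x-\frac13e_1\|^2$,*
$$\mathbb E\,T\ge 1/\mathbb P(U\ge N).$$

*Proof.* By induction, after $t$ evaluations in a session, every step length used so far in that session is $2^{-j}$ for some $0\le j\le t$. If all sessions so far have had uptime at most $N-1$, all evaluated points therefore lie in $2^{-(N-2)}\mathbb Z^n$. This lattice is at distance $\frac43\varepsilon$ from $\frac13e_1$. Consequently $T$ is at least the index of the first session with uptime at least $N$. □

When $\mathbb P(U>t)=q^t$, this lower bound equals $q\,2^{\gamma N}$.

## 3. Restartable Pattern Search

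Our method, *restartable pattern search* (RPS), is shown in Figure 3.1. It divides the scales into blocks and uses the tag to remember the current block. After a crash, it looks for the right scale by a randomly shifted bisection.

The step lengths are $\Delta_j=b^{-j}$, $j\in\mathbb Z$, and the constants are
$$\beta=\kappa\sqrt n,\qquad b=2\beta,\qquad Q=\lceil b^2\sqrt n\,\ln b\rceil,\qquad P=2n(Q+1).$$
There are $S$ blocks of $K$ scales, where
$$S=\max\{1,\lfloor s/(2n)\rfloor\},\qquad K=\lceil (N+1)/S\rceil .$$
Let $H=2^h$ be the least power of two with $H\ge K+2$. For $s\le N$, we have $S\ge s/(4n)$ and $K\le 9nN/s$. It follows that
$$H\le 6K\le 54\,nN/s. \tag{3.1}$$

A *poll at $j$* evaluates all points $z+\Delta_jd$, $d\in\mathcal D$, where $z$ is the best point when the poll begins. It is *unsuccessful* if all $2n$ evaluations fail.

> **Initialization.** The tag is a pair $(\sigma,r)$, initially $(0,0)$.
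>
> **Session.** Read the best point $x$, its value, and the tag.
>
> STEP 1. If $r>0$, go to Step 2. If $S=1$, go to Step 3. Otherwise choose between Steps 2 and 3 with a fair coin.
>
> STEP 2 (Verification). For $i=r+1,\dots,2n$, evaluate $x+\Delta_{(\sigma+1)K}\,d^{(i)}$.
> - On a success, set $r=0$ and leave the loop.
> - On a failure with $i<2n$, set $r=i$.
> - On a failure with $i=2n$, set $r=0$ and $\sigma\leftarrow\min\{\sigma+1,S-1\}$.
>
> After the loop, run DESCEND$(\sigma K+1)$.
>
> STEP 3 (Bisection). Set $z=x$. Draw $d\in\mathcal D$ and $u\in\{0,\dots,H-1\}$ independently and uniformly. Set $j_-=\sigma K-1-u$ and $j_+=j_-+2H$. Repeat $h$ times:
> - Set $j=(j_-+j_+)/2$ and evaluate $z+\Delta_jd$.
> - On a success, set $j_+=j$. On a failure, set $j_-=j$.
>
> Then run DESCEND$(j_+)$.
>
> **Safeguard.** Once the session has completed $N$ evaluations, abandon the current step and run DESCEND$(1)$.

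FIG. 3.1. *The RPS algorithm*

> For $i=j,j+1,\dots$, perform the following *pass*.
> - Perform $Q$ polls at $i$, followed by one poll at $i-1$.
> - If the last poll is unsuccessful, set $\sigma\leftarrow\max\{\sigma,\min\{S-1,\lfloor (i-1)/K\rfloor\}\}$.

FIG. 3.2. *The procedure* DESCEND$(j)$

Step 2 tests whether the search has passed the end of block $\sigma$. The counter $r$ lets this test continue across crashes, even if every session completes just one evaluation. We assume $N\ge2n$, so the safeguard never interrupts the test.

Step 3 searches the current block. Because of the shift $u$, an interrupted bisection has a chance of hitting the right scale wherever that scale lies. Our bound on this chance doubles with each evaluation.

DESCEND uses whatever time remains, at a cost of $P$ evaluations per pass. The safeguard limits the loss when a long session makes a poor random choice.

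Changes to the tag are saved together with the evaluation that causes them. RPS uses one tag value if $S=1$, and at most $2nS\le s$ values otherwise. It satisfies Condition 3 and makes no use of the law of $U$.

## 4. An Illustrated Example of RPS

Take $n=\kappa=s=1$ and $N=13$. Then $\Delta_j=2^{-j}$, $K=14$, and $H=16$. Suppose that a session starts at $z$ with $x_*-z=3\cdot2^{-10}$, and draws $d=1$ and $u=2$. The initial bracket is $(-3,29)$. Lengths in the table are in units of $2^{-10}$.

| Age | $j$ | Step from $z$ | Trial point's distance to $x_*$ | Outcome | New $(j_-,j_+)$ |
|---|---|---|---|---|---|
| 0 | 13 | 1/8 | 23/8 | success | $(-3,13)$ |
| 1 | 5 | 32 | 29 | failure | $(5,13)$ |
| 2 | 9 | 2 | 1 | success | $(5,9)$ |
| 3 | 7 | 8 | 5 | failure | $(7,9)$ |

A crash after one or two evaluations leaves little progress in the checkpoint. The third evaluation divides the error by three. APPS, restarted at $z$ with step length $1$, fails eight times in the correct direction before it improves at all.

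## 5. Complexity Theory

We construct a random objective in §5.1 and use it to prove the lower bound in §5.2. RPS is analyzed in §5.3, and the results are combined in §5.4. Conditions 1–3 are in force throughout, and $1\le s\le N$.

### 5.1. A Family of Objectives

Fix $\kappa>1$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. For $u\in\mathbb R^n$, put $\psi(u)=\chi(\|u\|^2)u_1$. Differentiation gives
$$\|\nabla^2\psi\|\le C_\chi:=4\|\chi''\|_\infty+6\|\chi'\|_\infty .$$
Set
$$a=\min\left\{\frac14,\ \frac{\kappa-1}{(\kappa+1)C_\chi}\right\}.$$
Let $m$ be the largest integer with $a^m>\varepsilon$. We take $N$ large enough that $m\ge3$.

Given signs $\theta_0,\dots,\theta_{m-1}\in\{-1,1\}$, define centers and open balls by
$$z_0=0,\qquad z_{j+1}=z_j+\theta_ja^{j+1}e_1,\qquad \mathcal L_j=\{x:\|x-z_j\|<a^j\}.$$
The two possible balls $\mathcal L_{j+1}$, corresponding to $\theta_j=\pm1$, are disjoint. Since $a\le\frac14$,
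$$\overline{\mathcal L_{j+1}}\subset\{x:\|x-z_j\|\le a^j/2\}. \tag{5.1}$$
Finally, let
$$f_j(x)=\tfrac12\|x\|^2-\sum_{i<j}\theta_i\,a^{2i+1}\,\psi\!\left(\frac{x-z_i}{a^i}\right),\qquad f=f_m .$$

**LEMMA 5.1.** *The function $f$ satisfies Assumption 1, with $x_*=z_m$. Each $\mathcal L_j$ is a strict sublevel set of $f$, and $f=f_j$ outside $\mathcal L_j$.*

*Proof.* The Hessian of the $i$th summand has norm at most $aC_\chi$ and vanishes outside the annulus $a^i/2<\|x-z_i\|<a^i$. These annuli are disjoint by (5.1). Hence the eigenvalues of $\nabla^2f$ lie in $[2/(\kappa+1),\,2\kappa/(\kappa+1)]$.

Where $\|x-z_i\|\le a^i/2$, the $i$th summand equals $(z_{i+1}-z_i)^T(x-z_i)$. By induction and (5.1),
$$f_j(x)=\tfrac12\|x-z_j\|^2+\text{constant}\qquad\text{on }\overline{\mathcal L_j}.$$
Taking $j=m$ gives $x_*=z_m$, and $\|z_m\|\le a/(1-a)<1$.

The summands with $i\ge j$ vanish outside $\mathcal L_j$, so $f=f_j$ there. In particular, $f$ is constant on $\partial\mathcal L_j$. By strict convexity, it is less than this constant inside the ball and greater outside its closure. □

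From here through §5.2, the signs are uniform, mutually independent, and independent of all seeds and uptimes. Fix a method with $B$ outcomes, and let
$$k_j=\min\{k:x_k\in\mathcal L_j\}.$$
By Lemma 5.1, the first evaluation in $\mathcal L_j$ is a success, and the best point never leaves $\mathcal L_j$ afterwards. Also, $x_0\notin\mathcal L_1$ and $k_m\le T$.

**LEMMA 5.2.** *For $1\le j<m$,*
$$\mathbb P\big(k_j<\infty\ \text{ and }\ x_{k_j}\in\mathcal L_{j+1}\big)\le\tfrac12 .$$

*Proof.* Condition on the seeds, the uptimes, and $\theta_0,\dots,\theta_{j-1}$. Before evaluation $k_j$, every observed value is a value of $f_j$. Thus $k_j$, and the point $x_{k_j}$ when it exists, are determined by the conditioning. That point belongs to at most one of the two equally likely balls $\mathcal L_{j+1}$. □

### 5.2. The Lower Bound

As noted in [1] for blind search, an argument that proceeds scale by scale faces two obstacles. A method may jump over a scale, or it may cross one with many tiny steps. Lemma 5.2 controls jumps. To control tiny steps, we attach random labels to all the steps that a session could take.

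Let $J$ be the set of odd $j$ with $1\le j\le m-2$. A *node* of session $i$ is a pair $(\xi,o)$ consisting of a tag and a finite word of outcomes. Its *depth* is the length of $o$, so there are $sB^t$ nodes of depth $t$. Given the seed, each node specifies a step $v=v(\xi,\omega_i,o)$.

Give this node the label $j\in J$ with probability
$$\frac{\|v\|}{4a^j}\,\mathbf 1\{\|v\|\le2a^j\}, \tag{5.2}$$
and otherwise leave it unlabeled. These probabilities sum to at most $\frac12(1+a^2+a^4+\cdots)<1$. Conditionally on the seeds, all labels in all sessions are drawn independently of one another, of the signs, and of the uptimes. They do not affect the run.

Each evaluation inherits the label of the node that generated it. A *chain* is a sequence of evaluations, in time order, with strictly increasing labels. Let $X_R$ be the length of the longest chain in the first $R$ sessions. Let $I$ be the index of the session containing evaluation $T$, with $I=\infty$ if $T=\infty$.

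**LEMMA 5.3.** *If $\mathbb P(I\le R)\ge\frac34$, then $\mathbb E X_R\ge\frac14(1-e^{-a/8})\,|J|$.*

*Proof.* For $j\in J$, let $E_j$ be the event that $I\le R$ and $x_{k_j}\notin\mathcal L_{j+1}$. Lemma 5.2 gives $\mathbb P(E_j)\ge\frac14$.

On $E_j$, consider the successful evaluations with indices in $(k_j,k_{j+2}]$. Each moves the best point within $\mathcal L_j$, so its step has length at most $2a^j$. Together they move it from outside $\mathcal L_{j+1}$ into $\mathcal L_{j+2}$. By (5.1), their lengths sum to at least $a^{j+1}/2$.

These evaluations use distinct nodes, whose probabilities (5.2) of receiving label $j$ sum to at least $a/8$. Conditionally on the entire run and the seeds, at least one has label $j$ with probability at least $1-e^{-a/8}$.

The intervals $(k_j,k_{j+2}]$, $j\in J$, are disjoint and ordered. Choosing one evaluation with label $j$ from each interval where this occurs gives a chain. Taking expectations proves the bound. □

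The next lemma shows that chains are short, however the method distributes its steps.

**LEMMA 5.4.** *For $N\ge8$ and every integer $R\ge0$,*
$$\mathbb E X_R\le \frac{2RW_B}{N}+13\sqrt{RW_B}.$$

*Proof.* Let $t_*$ be the least integer $t\ge0$ with $sB^t\ge N$. Then $t_*\le\lceil\log_2N\rceil\le N/2$. Call an evaluation *early* if its age is less than $t_*$, and *late* otherwise.

A chain has at most $|J|\le N$ members. The number of its late members in session $i$ is therefore at most
$$\min\{(U_i-t_*)^+,N\}\le2(\tau_i-t_*)^+ .$$
By (2.1), $\mathbb E(\tau-t_*)^+\le W_B/N$. This accounts for the first term of the bound.

Now let $X'$ be the length of the longest chain of early evaluations in the first $R$ sessions. Put $\nu_i=\min\{U_i,t_*\}$ and $\lambda=3/2$. Define
$$Y_i(j)=\sum_{t<\nu_i}\lambda^{\nu_i-t}\cdot\#\{\text{nodes of session } i \text{ with depth } t \text{ and label } j\}.$$
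All nodes are counted, whether or not the run visits them. Hence $Y_i$ depends only on the uptime, seed, and labels of session $i$, and the vectors $Y_i$ are independent and identically distributed.

If $\nu_i\ge1$, then $\lambda/B\le\frac34$ gives
$$\sum_{j\in J}Y_i(j)\le\sum_{t<\nu_i}sB^t\lambda^{\nu_i-t}\le6sB^{\nu_i-1}\le6\sum_{t<\tau_i}\min\{sB^t,N\}.$$
If $\nu_i=0$, the left side is zero. Writing $y_j=\mathbb E Y_i(j)$, we obtain $\sum_jy_j\le6W_B$.

Suppose that a longest early chain meets the sessions $i_1<\dots<i_\ell$. Let its first member in session $i_p$ have age $t_p$ and label $j_p$. Then $j_1<\dots<j_\ell$, and the chain has at most $\nu_{i_p}-t_p$ members in that session. Therefore
$$\lambda^{X'}\le\sum_{\ell\ge0}\ \sum_{i_1<\dots<i_\ell\le R}\ \sum_{j_1<\dots<j_\ell}\ \prod_{p=1}^{\ell}Y_{i_p}(j_p),$$
where the term with $\ell=0$ is $1$. By independence,
$$\mathbb E\lambda^{X'}\le\sum_{\ell\ge0}\binom R\ell\frac{(\sum_jy_j)^\ell}{\ell!}\le\sum_{\ell\ge0}\frac{(6RW_B)^\ell}{(\ell!)^2}\le\exp\big(2\sqrt{6RW_B}\big).$$
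Jensen's inequality yields $\mathbb EX'\le2\sqrt{6RW_B}/\ln(3/2)\le13\sqrt{RW_B}$. □

**THEOREM 5.5.** *For every $\kappa>1$ there are constants $c>0$ and $N_0$, depending only on $\kappa$, with the following property. If $N\ge N_0$, then for every restartable method with $B$ outcomes there is a $C^\infty$ function satisfying Assumption 1 for which*
$$\mathbb E\,T\ge c\,\frac{N^2\,\mathbb E\tau}{W_B}.$$

*Proof.* It suffices to prove the bound on average over the signs, and we may assume that $T$ is finite almost surely. Choose $N_0\ge8$ and $c_0>0$ so that
$$|J|=\lfloor(m-1)/2\rfloor\ge c_0N\qquad\text{for } N\ge N_0.$$

Suppose that $\mathbb P(I\le R)\ge\frac34$, and put $\zeta=RW_B/N^2$. Lemmas 5.3 and 5.4 give
$$\tfrac14(1-e^{-a/8})\,c_0\le2\zeta+13\sqrt\zeta .$$
Thus $\zeta\ge c_1$ for a constant $c_1=c_1(\kappa)>0$. If $R$ is instead the largest integer strictly below $c_1N^2/W_B$, it follows that $\mathbb P(I>R)\ge\frac14$. Hence
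$$\mathbb E I\ge\frac{R+1}4\ge\frac{c_1N^2}{4W_B}.$$

The event $\{I\ge i\}$ is independent of $U_i$, so $\mathbb E\sum_{i\le I}\tau_i=\mathbb EI\cdot\mathbb E\tau$. Since $T\ge\sum_{i<I}U_i$ and $\tau_I\le N$,
$$\mathbb E\,T+N\ge\frac{c_1N^2\,\mathbb E\tau}{4W_B}. \tag{5.3}$$

Finally, Lemma 5.2 shows that $k_j<k_{j+1}$ with probability at least $\frac12$ for each $1\le j<m$. Thus $\mathbb E\,T\ge(m-1)/2\ge c_0N$. The left side of (5.3) is therefore at most $(1+1/c_0)\,\mathbb E\,T$. □

### 5.3. The Upper Bound

Let $f$ be any function satisfying Assumption 1. Multiplying $f$ by a positive constant does not change the run of RPS, so take $\mu=1$. Put $\varphi(x)=\sqrt{2(f(x)-f(x_*))}$. Smoothness and strong convexity give
$$\|x-x_*\|\le\varphi(x)\le\sqrt\kappa\,\|x-x_*\|,\qquad \|\nabla f(x)\|\ge\varphi(x).$$

Define the *level* $L(x)$ by
$$b^{-L(x)}=\varphi(x)/\beta,$$
with $L(x_*)=\infty$. We write $L$ for the level of the current best point. It starts nonnegative and never decreases. Call the run *finished* once $L\ge N+1$. A finished run has $\|x-x_*\|\le b^{-N}/2\le\varepsilon$.

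For $x\ne x_*$, let $d(x)\in\mathcal D$ maximize $-\nabla f(x)^Td$.

**LEMMA 5.6.** *Let $x\neq x_*$.*

*(a) If $j\le L(x)-1$, then $f(x+\Delta_jd)\ge f(x)$ for all $d\in\mathcal D$.*

*(b) The function $\Delta\mapsto f(x+\Delta d(x))$ is strictly decreasing on $[0,b^{-L(x)}]$.*

*(c) If $L(x)\le j\le L(x)+1$, then $L(x+\Delta_jd(x))\ge L(x)+1/Q$.*

*Proof.* Write $\varphi=\varphi(x)$. In (a), we have $\Delta_j\ge2\varphi$. The trial point $y$ then satisfies $\varphi(y)\ge\|y-x_*\|\ge\varphi$.

For (b), the derivative at $\Delta$ is at most $-\varphi/\sqrt n+\kappa\Delta$. This is negative for $\Delta<\varphi/\beta$.

In (c), we have $\varphi/(b\beta)\le\Delta_j\le\varphi/\beta$. Integrating the preceding bound gives
$$\varphi(x+\Delta_jd(x))^2\le\varphi^2-\frac{\Delta_j\varphi}{\sqrt n}\le\varphi^2\left(1-\frac{2}{b^2\sqrt n}\right).$$
The level therefore increases by at least $1/(b^2\sqrt n\ln b)\ge1/Q$. □

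The conclusion of (a) also holds at $x_*$. By (b), an unsuccessful poll at $j$ proves that $L>j$. RPS raises $\sigma$ only after such a poll. In particular, the $2n$ failures in Step 2 occur at the same best point even when crashes separate them. Thus
$$\sigma K\le L \tag{5.4}$$
holds throughout the run.

**LEMMA 5.7.** *If* DESCEND$(j)$ *starts with $L\ge j-1$, then after $p\ge1$ complete passes,*
$$L\ge j+p-1,\qquad \sigma\ge\min\{S-1,\lfloor(j+p-2)/K\rfloor\}.$$

*Proof.* Suppose that the pass with index $i$ starts with $L\ge i-1$. While $L\le i$, each poll at $i$ raises $L$ by at least $1/Q$, by Lemma 5.6(c). After $Q$ polls, $L\ge i$. The poll at $i-1$ is then unsuccessful by Lemma 5.6(a). Induction on $i$ gives both statements. □

**LEMMA 5.8.** *Suppose that Step 3 starts at $z$ with $L(z)<(\sigma+1)K+1$. Put $j_*=\lceil L(z)\rceil$, and fix $1\le t\le h$. There is an event concerning $(d,u)$, of probability $2^t/(4nH)$, on which the following holds. If the first $t$ bisection evaluations are completed, they include $z+\Delta_{j_*}d(z)$, and $j_+=j_*$ from then on.*

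*Proof.* By (5.4), we have $\sigma K\le j_*\le(\sigma+1)K+1$. Initially, therefore,
$$j_*-j_-=j_*-\sigma K+1+u\in[1,2H-1].$$
Consider the event that $d=d(z)$ and that this integer is divisible by $2^{h+1-t}$. The modulus divides $H$, so the event has probability $2^t/(4nH)$.

All $h$ bisection indices differ from the initial $j_-$ by even integers, and on this event so does $j_*$. Each tested index $j$ thus satisfies $j\le j_*-2$ or $j\ge j_*$. In the first case, the evaluation fails by Lemma 5.6(a). In the second, it succeeds by Lemma 5.6(b), since every earlier success in the bisection used a shorter step on the same ray.

Hence $j_-<j_*\le j_+$ throughout. After $t$ evaluations, $j_+-j_-=2^{h+1-t}$, and $j_-,j_*,j_+$ are congruent modulo this number. This forces $j_+=j_*$. The initial $j_+$ was larger than $j_*$, so $j_*$ has been tested. □

**THEOREM 5.9.** *Let Assumption 1 hold and let $N\ge2n$. For every law of $U$, RPS satisfies*
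$$\mathbb E\,T\le C\,\frac{N^2\,\mathbb E\tau}{W},$$
*where $C$ is bounded by a polynomial in $n$ and $\kappa$.*

*Proof.* A *cycle* consists of a session that starts with $r=0$, together with the immediately following sessions that start with $r>0$. A cycle has at most $2n$ sessions.

The potential $\Phi=L+K\sigma$ never decreases. By (5.4), it lies in $[0,2(N+1))$ until the run is finished.

Condition on the history at the start of a cycle, and suppose that the run is not finished. Let $\tau$ denote the truncated uptime of the first session of the cycle. This variable and that session's seed are independent of the history. Put
$$w(\tau)=\sum_{i=0}^{\tau-1}\min\{s2^i/N,1\},$$
so that $w(\tau)\le\tau$ and $\mathbb Ew(\tau)=W/N$.

We construct a variable $Z\in[0,N]$ such that the cycle either finishes the run or raises $\Phi$ by at least $Z$, and such that
$$\mathbb E[Z\mid\tau]\ge w(\tau)/C_1,\qquad C_1=1296\,n^2PQ. \tag{5.5}$$
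In the two cases below, $L$ and $\sigma$ denote the values at the start of the cycle.

*Case 1: $L<(\sigma+1)K+1$.* Put $t=\min\{\tau,h\}$. Given $\tau$, with probability at least $2^t/(8nH)$ the session chooses Step 3 and the event of Lemma 5.8 occurs. The level then rises by at least $1/Q$, by Lemma 5.6(c).

On this event the session also completes $p=\lfloor(\tau-t)/P\rfloor$ passes of DESCEND$(j_*)$ within its first $\tau$ evaluations. By Lemma 5.7, the total rise in level is at least
$$\max\{1/Q,\ p-1\}\ge\frac{\tau-t+1}{3PQ}.$$
To check this inequality, use $\tau-t+1\le(p+1)P$ and treat $p\le2$ and $p\ge3$ separately. Let $Z$ equal the right side on the event, and zero otherwise.

Since $\tau>t$ only when $2^t=H$, (3.1) gives
$$w(\tau)\le\frac{s2^t}{N}+\tau-t\le54n\,\frac{2^t}{H}\,(\tau-t+1).$$
This proves (5.5) in Case 1.

*Case 2: $L\ge(\sigma+1)K+1$.* Since $L<N+1\le SK$, we have $\sigma+1\le S-1$. With probability $\frac12$, the session chooses Step 2. All verification evaluations fail by Lemma 5.6(a), so the block index rises by at least one during the cycle.

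Let $p=\lfloor(\tau-2n)/P\rfloor$. If $p\ge1$, the first session also completes $p$ passes of DESCEND$((\sigma+1)K+1)$. By Lemma 5.7, the level reaches at least $(\sigma+1)K+p$, and the block index reaches at least
$$\min\{S-1,\ \sigma+\lceil p/K\rceil\}.$$
If $\sigma+\lceil p/K\rceil\ge S$, the level is at least $SK$ and the run is finished.

Thus, when Step 2 is chosen, the cycle either finishes the run or raises $\Phi$ by at least $\max\{1,p\}\ge\tau/(3P)$. Let $Z=\tau/(3P)$ when Step 2 is chosen, and zero otherwise. Then $\mathbb E[Z\mid\tau]=\tau/(6P)$, which proves (5.5) in Case 2.

Now sum $Z$ over all cycles begun before the run is finished. The cycles that do not finish it contribute at most $2(N+1)$, and the finishing cycle, if there is one, contributes at most $N$. The total is at most $4N$. By (5.5), each term has conditional expectation at least $W/(C_1N)$. The expected number of these cycles is therefore at most $4C_1N^2/W$. The number $I'$ of sessions begun before the run is finished satisfies
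$$\mathbb EI'\le8nC_1N^2/W.$$

By the safeguard and Lemma 5.7, any session that lasts $N+(N+1)P$ evaluations finishes the run. Session $i$ thus contributes at most $3P\tau_i$ evaluations to $T$. Since $\{I'\ge i\}$ is independent of $U_i$,
$$\mathbb E\,T\le3P\,\mathbb EI'\,\mathbb E\tau\le24\,nPC_1\,\frac{N^2\,\mathbb E\tau}{W}.\qquad□$$

### 5.4. Complexity Results

Theorem 5.5 with $B=2$ and Theorem 5.9 together give the main result.

**THEOREM 5.10.** *Consider problem (1.1) under Assumption 1 with $\kappa>1$, and restartable methods satisfying Conditions 1–3. There are constants $c(\kappa)>0$, $C(n,\kappa)$, and $N_0(n,\kappa)$ such that, for all $N\ge N_0$, all $1\le s\le N$, and every law of $U$,*
$$c\,\frac{N^2}{\mathbb E\min\{s2^A,N\}}\ \le\ T_{\rm opt}\ \le\ C\,\frac{N^2}{\mathbb E\min\{s2^A,N\}} .$$
*RPS attains the upper bound without knowing the law of $U$.*

Both corollaries below are in the setting of Theorem 5.10, with $n$ and $\kappa$ fixed.

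**COROLLARY 5.11.** *Let $\mathbb P(U>t)=q^t$ for a fixed $q\in(0,1)$, and put $\gamma=\log_2(1/q)$. For $1\le s\le N/2$,*
$$T_{\rm opt}=\begin{cases}\Theta\big(N\,(N/s)^{\gamma}\big),& q>\frac12,\\[2pt] \Theta\big(N^2/(s\log(N/s))\big),& q=\frac12,\\[2pt] \Theta\big(N^2/s\big),& q<\frac12.\end{cases}$$

*Proof.* We have $1\le\mathbb E\tau\le1/(1-q)$. With $\Lambda=N/s$,
$$\frac Ws=\sum_{0\le t\le\log_2\Lambda}(2q)^t+O(\Lambda^{1-\gamma}),$$
where the remainder is nonnegative. In the three cases, this quantity has order $\Lambda^{1-\gamma}$, $\log\Lambda$, and $1$, respectively. □

**COROLLARY 5.12.** *Fix a law of $U$ with finite mean, and let $s=s(N)\le N$. As $N\to\infty$, we have $T_{\rm opt}=O(N)$ if and only if $s=\Omega(N)$.*

*Proof.* Since $1\le\mathbb E\tau\le\mathbb EU$, the ratio $N/T_{\rm opt}$ has the same order as
$$\sum_{t<N}\mathbb P(U>t)\min\{2^ts/N,\,1\}.$$
This sum is at least $s/N$. Along any subsequence on which $s/N\to0$, it tends to zero by dominated convergence. □

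## 6. Conclusions

Under recurring crashes with a fixed uptime law of finite mean, a restartable method can keep the cost $O(\log(1/\varepsilon))$ exactly when its checkpoint has at least $\log_2\log_2(1/\varepsilon)-O(1)$ bits beyond the best point and its value. Up to the additive constant, this is the space needed to record the exponent of one step length. The addition to the checkpoint of [6] is small, but neither randomization nor any choice of search directions can replace it.

Condition 3 delimits the result. A method that computes its steps from the coordinates of the best point, or from the numerical value of $f$, could use those numbers as extra storage, and the lower bound does not cover it. The lower bound does cover sufficient decrease tests when the best evaluated point is saved, but we have proved a matching upper bound only for success-or-failure feedback.

Our bounds match in the accuracy, the tag size, and the uptime law. The sharp dependence on $n$ and $\kappa$ remains open, as does the case in which the chance of a crash depends on the point being evaluated.
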